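# Compressive Coded Apertures with Integrating Detectors: A Square-Root Barrier and Optimal Noise Amplification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recovery guarantees for compressive coded apertures usually assume signed masks and detectors that sample at points. Real masks are nonnegative, and real pixels integrate light. We determine, up to logarithmic factors, the least worst-case noise amplification that any physically admissible masks and any decoder can achieve for $s$-sparse video. When each detector pixel covers $d$ scene pixels, it is $d\sqrt s$ for point sampling, $ds$ for square integrating pixels, and $\sqrt s$ for pixels that sum a random half of their area. Collecting all of the light is therefore worse than discarding most of it. Square pixels also require order $s^2$ detectors, whatever the masks. Random summation needs only a nearly linear number and matches a full-resolution sensor. We extend these laws to every bound on the peak transmission of the mask, and show how the penalty for other pixel shapes depends on their Fourier zeros.

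## I. Introduction

A compressive coded aperture camera tries to obtain a high-resolution video from one exposure of a low-resolution focal plane array. Each frame is convolved with a fine mask, the coded frames accumulate on the array, and sparsity is used to separate them [1], [2]. Harmany, Marcia and Willett [1] call this coded aperture keyed exposure (CAKE) sensing. They prove that random masks recover $s$-sparse scenes from about $s^2$ detector pixels. Chaining methods [3] reduce quadratic bounds of this kind to nearly linear ones.

These guarantees describe a detector that reads one point in each block and loses the remaining light. An actual pixel adds up the light over its block. Section VII of [1] observes that this spoils the restricted isometry property (RIP) of random masks. It proposes, without analysis, a compromise in which each pixel sums a random part of its block. It also stresses that masks must be nonnegative and cannot create light.

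This leaves a basic design question open: with the best physically possible masks, what can each of these detectors do?

### A. Problem Formulation

The detector grid is $G=\mathbb Z_M^2$ and the scene grid is $\Gamma=\mathbb Z_{qM}^2$, where $q\ge2$. A scene $f=(f_1,\dots,f_B)$ has $B$ frames on $\Gamma$. Put
$$d=q^2,\quad m=M^2,\quad n=dm,\quad N=nB,\quad \ell=\log N .$$
As in [1], convolution is circular, and we observe
$$y=Af+w,\qquad Af=P\sum_{t=1}^B h_t*f_t,\qquad \|w\|_2\le\epsilon .$$
With $Q=\{0,\dots,q-1\}^2$, the detector $P$ is one of the following.

- *Point sampling:* $Sz(u)=z(qu)$.
- *Integration:* $Dz(u)=\sum_{\rho\in Q}z(qu+\rho)$.
- *Random summation:* $Rz=D(\beta z)$, where the fixed pattern $\beta$ is drawn uniformly from $\{0,1\}^\Gamma$.

For $1\le p\le n$, the masks are *$p$-admissible* if
$$0\le h_t\le 1/p,\qquad \|h_t\|_1\le1\qquad(1\le t\le B).$$
The case $p=1$ allows every nonnegative flux-preserving point spread function. The case $p=n$ describes the absorbing masks of [1].

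### B. Contributions

Our main result is the following table, sharp up to logarithmic factors for $B\ge2$.

| Detector | Collecting area | Least noise amplification | Pixels needed |
|---|---|---|---|
| $S$ | $1/d$ | $K_S=\sqrt{d(p+ds)}$ | $s$ |
| $D$ | $1$ | $K_D=\sqrt{ds(p+ds)}$ | $s^2$ |
| $R$ | about $1/2$ | $K_R=\sqrt{p+s}$ | $s$ |

The lower bounds hold for all admissible masks and all decoders. The upper bounds use ordinary $\ell_1$ minimization. For square pixels they require a new mask design, built from truncated Brownian sheets.

The quadratic pixel count of [1] is thus a true limit for square integrating pixels, and the random summation proposed there removes it. For absorbing masks we also show that the square pixel's penalty $s^{1/2}$ becomes $s^{1/3}$ for a cross-shaped pixel and is at most logarithmic for an L-shaped pixel.

### C. Organization of the Paper

Section II reviews earlier work and defines noise amplification. Section III states the main theorem, and Section IV constructs the masks. Section V treats other pixel shapes. Section VI discusses hardware. The main proofs are in the Appendix.

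## II. Background

### A. Random Convolution

Point-sampled random convolutions are analyzed in [3], [4], and sums of random convolutions in [5]. Short random filters were proposed in [6]. Romberg [7] allows block sums, but only after multiplication by random *signs*. Recent work has removed logarithmic factors from related Fourier bounds [8]. These results concern particular signed ensembles and do not bound what an arbitrary physical mask can do.

We use one theorem from this literature. For a set $\mathcal V$ of matrices, let $\gamma=\int_0^\infty\sqrt{\log\mathcal N(t)}\,dt$, where $\mathcal N(t)$ is its covering number at radius $t$ in operator norm. Throughout, $c,C$ denote positive constants that may change from line to line.

**Theorem 1 (Krahmer, Mendelson and Rauhut [3, Theorem 1.4], with Dudley's bound).** *If $\mathcal V=-\mathcal V$ and $\sigma$ is a vector of independent uniform signs, then*
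$$\mathbb E\sup_{V\in\mathcal V}\Big|\|V\sigma\|_2^2-\|V\|_F^2\Big|\le C\Big(\gamma\sup_{V\in\mathcal V}\|V\|_F+\gamma^2\Big).$$

### B. Integrating Pixels and Physical Constraints

Baker and Kanade [9] showed that square pixels cause nonuniqueness and ill-conditioning in classical multiframe super-resolution. Our square-root barrier comes from a sparse vector in that null space. Irregular pixel layouts were proposed as a remedy in [10].

The cost of nonnegativity and flux preservation for unstructured matrices under Poisson noise is studied in [11], [12]. The closest work on optimal masks is that of Ajjanagadde et al. [13]. It treats absorbing masks and linear estimation, with sensor and scene at the same resolution.

### C. Noise Amplification

**Definition 1.** Let $\mathcal C_s=\{f:\|f\|_2=1,\ \|f\|_1\le4\sqrt s\}$. The *noise amplification* of $A$ and its robust version are
$$\kappa_s(A)=\sup_{0<\|f\|_0\le s}\frac{\|f\|_2}{\|Af\|_2},\qquad \bar\kappa_s(A)=\sup_{f\in\mathcal C_s}\frac1{\|Af\|_2}.$$

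Clearly $\kappa_s\le\bar\kappa_s$. The following standard lemma explains the name. Here $f_{[s]}$ is a best $s$-term approximation of $f$.

**Lemma 1.** *Every decoder has worst-case error at least $\kappa_s\epsilon$ on nonnegative $s$-sparse scenes. For every $f$, any minimizer $f^\#$ of $\|f'\|_1$ subject to $\|Af'-y\|_2\le\epsilon$ satisfies*
$$\|f^\#-f\|_2\le2\bar\kappa_s\epsilon+\|f-f_{[s]}\|_1/\sqrt s .$$

*Proof.* If $v$ is $s$-sparse and $\|Av\|_2\le2\epsilon$, its positive and negative parts are both consistent with $y=A(v^++v^-)/2$. This gives the first claim.

For the second, $v=f^\#-f$ satisfies $\|Av\|_2\le2\epsilon$ and $\|v\|_1\le2\sqrt s\|v\|_2+2\|f-f_{[s]}\|_1$. If $\|v\|_1\le4\sqrt s\|v\|_2$, then $\|v\|_2\le2\bar\kappa_s\epsilon$. Otherwise $\sqrt s\|v\|_2\le\|f-f_{[s]}\|_1$. ∎

## III. Limits of CAKE Sensing

We first record two identities. The *polyphase components* of a mask $h$ and a frame $f$ are
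$$g_\rho(u)=h(qu+\rho),\qquad x_\rho(u)=f(qu-\rho)\qquad(\rho\in Q,\ u\in G).$$
In these coordinates,
$$S(h*f)=\sum_{\rho\in Q}g_\rho*x_\rho. \tag{1}$$
Let $\partial_j$ and $\Delta_j$ be the forward differences in direction $j$ on $\Gamma$ and $G$. Summing over a block telescopes, so
$$D\,\partial_1\partial_2=\Delta_1\Delta_2\,S. \tag{2}$$

**Theorem 2 (Optimal noise amplification).** *There are absolute constants $c,C$ with the following property. Let $B\ge2$, $1\le p\le n$, $s\ge4$ and $m\ge Cs\ell^6$, and let $K_S,K_D,K_R$ be as in Section I-B.*

1. *All $p$-admissible masks satisfy $\kappa_s(A)\ge cK_P$ for $P=S,D$, and $\kappa_s(A)\ge cK_R/\log s$ for $P=R$.*
2. *For each $P$, some $p$-admissible masks satisfy $\bar\kappa_s(A)\le CK_P\,\ell^{7/2}$. For $P=D$ we assume in addition that $m\ge Cs^2$.*

*For $P=R$ these statements hold with probability at least $1-1/N$ over $\beta$.*

*Moreover, for $P=D$ and every $m$, there are two distinct nonnegative $\sqrt m$-sparse scenes that give the same observation under every choice of real masks.*

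Two effects explain the table. First, convolutions commute, so two channels with kernels $g_1,g_2$ have the null vector $(g_2,-g_1)$. This observation is familiar from quasi-cyclic codes [14]. To keep that vector far from sparse, the kernels must spread their light over about $s$ positions, which costs a factor $\sqrt s$ in contrast.

Second, by (2), an integrating pixel sees a fine checker pattern only at the corners of its block. Along a row of such patterns the corner contributions cancel, which costs another factor $\sqrt s$.

Appendix A also shows that a full-resolution detector, $P=I$, has $\kappa_s\ge cK_R$ when $B\ge2$. Up to logarithms, random summation with $m$ pixels is therefore as good as reading all $n$ pixels.

## IV. Mask Designs

Each mask is a signed random pattern plus an envelope that makes it nonnegative. We choose band-limited envelopes, so that their effect can be separated from that of the pattern. Below, $C_1$ is a large constant, and $C_0$ is large in terms of $C_1$.

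### A. Envelopes

**Lemma 2.** *For every rectangle $X\subset G$ there is $F_X$ on $G$ with $1_X\le F_X\le C$ and $\|F_X\|_1\le C|X|$. Its spectrum lies in a symmetric set $Z_X$ with $|Z_X|\le4m/|X|$. If $X=G$, then $F_X$ is constant.*

*Proof.* For a side of length $W$, choose an integer $u_0$ within $W/2$ of all its points, and put $k=\lfloor M/W\rfloor$. The Fejér kernel
$$\frac{\pi^2}{4}\Big|\frac1k\sum_{j=0}^{k-1}e^{2\pi ij(u-u_0)/M}\Big|^2$$
is at least $1$ on that side. It has sum $\pi^2M/(4k)\le CW$ and at most $2k-1$ frequencies. Multiply the kernels for the two sides. ∎

### B. Short Random Filters

Choose a square $X\subset G$ and a set $E\subset Q$, and put $U=|X|$ and $J=U|E|$. Let the $g_{t,e}$ have independent uniform signs on $X$ and vanish elsewhere. Define
$$h_t(qu+e)=a\,1_E(e)\big(F_X(u)+g_{t,e}(u)\big),\qquad a=c/J. \tag{3}$$
For small $c$, these masks are $p$-admissible whenever $J\ge p$.

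For **point sampling**, take $E=Q$ and the smallest square with $U\ge\max(C_0s\ell^4,p/d)$.

For **random summation**, put $r=\lceil C_1s\ell^2\rceil$. If $p\le m$, take $|E|=1$ and the smallest square with $U\ge\max(C_0r\ell^4,p)$. If $p>m$, take $X=G$ and $|E|=\lceil p/m\rceil$. In both cases $U\ge C_0r\ell^4$ and $p\le J\le C(p+s\ell^6)$.

### C. Brownian-Sheet Masks

By (2), square pixels call for kernels whose mixed difference is white noise, that is, Brownian sheets. A full sheet has too large an amplitude. We use the Haar expansion behind the Lévy–Ciesielski construction and keep only rectangles of area up to about $s$.

Let $M'$ be the largest power of two not exceeding $M$. Let $L$ and $U$ be the least powers of two with
$$L\ge C_1s\ell,\qquad U\ge\max\big(C_0s\ell^4,\ p/(4d)\big).$$
Then $L\le U\le M'^2$. Let $\Lambda$ be the set of pairs $\lambda=(\lambda_1,\lambda_2)$ of powers of two with $2\le\lambda_j\le M'$ and $|\lambda|:=\lambda_1\lambda_2\le L$.

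For each $\lambda\in\Lambda$, choose a dyadic rectangle $X_\lambda\subset[0,M')^2$ of area $U$ whose sides are at least $\lambda_1$ and $\lambda_2$. It is tiled by $U/|\lambda|$ dyadic rectangles of shape $\lambda$. Each tile carries a translate of the Haar function
$$\psi_\lambda=\psi_{\lambda_1}\otimes\psi_{\lambda_2},\qquad \psi_k=k^{-1/2}\big(1_{[0,k/2)}-1_{[k/2,k)}\big).$$
All these functions are orthonormal. Let $g_{t,\rho}$ be their sum with independent uniform signs, drawn afresh for each $(t,\rho)$.

Each Haar function is $\Delta_1\Delta_2$ of a product of two tent functions, supported on the same tile and bounded by $\sqrt{|\lambda|}$. Replacing Haar functions by these products gives kernels $g'_{t,\rho}$ with $\Delta_1\Delta_2g'_{t,\rho}=g_{t,\rho}$. Let $h'_t$ have polyphase components $g'_{t,\rho}$, and put
$$H=\sum_{\lambda\in\Lambda}\sqrt{|\lambda|}\le C\sqrt s\,\ell^{3/2},\qquad F(u)=4\sum_{e\in\{0,1\}^2}\sum_{\lambda\in\Lambda}\sqrt{|\lambda|}\,F_{X_\lambda}(u+e).$$
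The masks for **integration** are
$$h_t(qu+\rho)=a\big(F(u)+\partial_1\partial_2h'_t(qu+\rho)\big),\qquad a=\frac c{dHU}. \tag{4}$$
Here $F(u)\ge|\partial_1\partial_2h'_t(qu+\rho)|$, $F\le CH$ and $\|F\|_1\le CHU$. The masks are therefore $p$-admissible for small $c$.

## V. Other Pixel Shapes

A periodic detector with pixel response $b\ge0$ has the form $Pz=S(b*z)$. Let $b$ be nonzero and finitely supported. Let $\Sigma$ be the zero set of $\hat b(\omega)=\sum_xb(x)e^{-i\omega\cdot x}$ on the continuous torus $\mathbb T^2$. In this section and Appendix E, constants may depend on $b$ and $q$.

**Theorem 3 (Pixel shape).** *Let $p=n$, $B\ge1$ and $m\ge Cs\ell^4$. Suppose that $\Sigma\ne\emptyset$ and $|\hat b(\omega)|\ge c\operatorname{dist}(\omega,\Sigma)$.*

- *(a) If $\Sigma$ is finite, put $K=\sqrt n$.*
- *(b) If $\Sigma$ is a finite union of smooth closed curves with nowhere vanishing curvature, and $s\le cm^{3/4}$, put $K=\sqrt n\,s^{1/3}$.*

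*In either case, all admissible masks have $\kappa_s\ge cK$, and some have $\bar\kappa_s\le CK\ell$. The only condition on $b$ needed for the lower bound in (b) is that $\Sigma$ contain a smooth arc.*

The square pixel has straight zero lines, and Theorem 2 gives $\sqrt n\,s^{1/2}$.

The five-point cross has $\hat b=1+2\cos\omega_1+2\cos\omega_2$, whose gradient does not vanish on $\Sigma$. The curvature of $\Sigma$ is a nonzero multiple of $(\cos\omega_1+\cos\omega_2)(1-\cos\omega_1\cos\omega_2)\neq0$, so (b) applies.

The three-point L has $\hat b=1+e^{-i\omega_1}+e^{-i\omega_2}$. Its two zeros $\pm(2\pi/3,-2\pi/3)$ are nondegenerate, so (a) applies.

## VI. Hardware and Practical Considerations

**Using all the light:** A second reading can collect the part of each block that $R$ omits. This only adds rows to $A$, so the upper bound for $R$ holds with $2m$ readings and no light lost at the detector.

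**Area-dependent noise:** If $\epsilon$ grows like the square root of the collecting area, the errors for $D$ and $R$ increase by a factor of order $\sqrt d$. For absorbing masks, $R$ then ties with $S$, and $D$ is worse than both.

**Total variation:** An $s$-sparse scene has at most $4s$ nonzero spatial differences. All our lower bounds therefore apply to gradient-sparse scenes as well.

**Dual-scale masks:** The RIP of the dual-scale masks in [1] was left open. Those masks have the same block sums $Dh_t$ throughout an exposure, and (1) gives $S(h_t*1_{-Q})=Dh_t$. Hence $(1_{-Q},-1_{-Q},0,\dots,0)$ is a null vector, and the RIP fails at order $2d$ whenever $B\ge2$.

## VII. Conclusions

The detector sets limits on a compressive coded aperture that no mask can overcome. Square pixels need quadratically many measurements and amplify noise more than point samples do. Random summation removes both defects.

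These are worst-case results for additive noise and circular convolution, and typical scenes may be easier. Our masks use gray levels, and our upper bounds assume sparsity in the pixel basis. The exact logarithmic factors remain open, as does the optimum for random summation when $B=1$.

## Appendix

Fourier transforms are unnormalized, and $\langle\cdot\rangle$ denotes the average over grid frequencies. Thus $\|z\|_2^2=\langle|\hat z|^2\rangle$.

### A. Proof of the Lower Bounds in Theorem 2

We sparsify the null vector $(g_2,-g_1)$ by Maurey's empirical method [15].

**Lemma 3.** *Let $g_1,g_2\ge0$ on $G$ or $\Gamma$ have sums at most $\alpha$, and put $W=|\hat g_1|^2+|\hat g_2|^2$. For each $k\ge1$ there are random $k$-sparse $x_1,x_2$ such that, at every frequency,*
$$\mathbb E|\hat g_1\hat x_1+\hat g_2\hat x_2|^2\le\alpha^2W/k,\qquad \mathbb E\big(|\hat x_1|^2+|\hat x_2|^2\big)\ge W .$$

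*Proof.* Let $x_1$ place mass $\|g_2\|_1/k$ at each of $k$ independent samples from $g_2/\|g_2\|_1$, with $x_1=0$ if $g_2=0$. Construct $-x_2$ independently from $g_1$ in the same way. Then $\mathbb E\hat x_1=\hat g_2$ and $\mathbb E\hat x_2=-\hat g_1$, and both variances are at most $\alpha^2/k$. The first sum has mean zero, which gives the first bound. The second is Jensen's inequality. ∎

*Point sampling.* The lightest polyphase component $g$ of $h_1$ satisfies
$$\|g\|_1\le1/d,\qquad \|g\|_2^2\le1/(dp). \tag{5}$$
By (1), a single point in that channel gives $\kappa_s^2\ge dp$.

The two lightest components have sums at most $2/d$. If both vanish, then $\kappa_s=\infty$. Otherwise, apply Lemma 3 with $k=\lfloor s/2\rfloor$ and take expectations in $\|x\|_2^2\le\kappa_s^2\|Ax\|_2^2$. This gives $\kappa_s^2\ge kd^2/4$. Hence $\kappa_s\ge cK_S$.

For $P=I$, the same two tests applied to $h_1,h_2$ give $\kappa_s^2\ge\max(p,\lfloor s/2\rfloor)$.

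*Integration.* Let $v$ be the indicator of $\{(qj,0):0\le j<M\}$. For every $h$, the image $h*v$ has period $q$ in the first coordinate, so $D(h*\partial_1v)=0$. Thus $v$ and its translate by one scene pixel are indistinguishable. This proves the last assertion of Theorem 2, and shows that $\kappa_s=\infty$ for $s\ge2M$.

For $s<2M$, put $k=\lfloor s/4\rfloor$. Define $x(j,0)=\sin(\pi j/(k+1))$ for $1\le j\le k$, and $x=0$ elsewhere on $G$. Then
$$\|x\|_2^2=\frac{k+1}2,\qquad\|\Delta_1x\|_1\le\pi,\qquad\|\Delta_1x\|_2\le\frac\pi{\sqrt{k+1}} .$$
Let $v$ now have $x$ as its only nonzero polyphase component, in the channel of $g$. Take $f=(\partial_1\partial_2v,0,\dots,0)$. The four translates of $v$ in this difference have disjoint supports, so $f$ is $s$-sparse and $\|f\|_2^2=2(k+1)$.

By (1) and (2), $Af=\Delta_1\Delta_2(g*x)$. Young's inequality and (5) give
$$\|Af\|_2\le2\pi\min\Big(\frac1{d\sqrt{k+1}},\frac1{\sqrt{dp}}\Big).$$
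Therefore $\kappa_s\ge c\max(ds,\sqrt{dps})\ge cK_D$.

*Random summation.* Let $R_u$ be the rows of $R$, and put $\Theta=n^{-1}\sum_u|\hat R_u|^2$. Averaging over all spatial translates of an $s$-sparse $f$ gives
$$\|f\|_2^2\le\kappa_s^2\Big\langle\Theta\,\Big|\sum_t\hat h_t\hat f_t\Big|^2\Big\rangle. \tag{6}$$
Write $\beta=(1+\sigma)/2$. At a fixed frequency $\omega$, the $m$ variables $d^{-1}|\sum_\rho\sigma(qu+\rho)e^{-i\omega\cdot\rho}|^2$ are independent and uniformly subexponential, with mean one. By Bernstein's inequality, with probability at least $1-ne^{-cm}\ge1-N^{-2}$,
$$\Theta\le1+|\hat 1_Q|^2/(2d)\quad\text{at all frequencies}.$$
This event does not involve the masks.

Let $\chi=\frac14\partial_1\partial_2\delta_0$ and $V=|\hat\chi|^2=\sin^2(\omega_1/2)\sin^2(\omega_2/2)$. Then $V\le1$ and $V|\hat1_Q|^2\le1$, so
$$\Theta V^j\le V^j+V^{j-1}\qquad(j\ge1).$$
Testing (6) on $(\chi,0,\dots,0)$ gives $\kappa_s^2\ge p/8$.

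Put $j_0=\lceil\log_2s\rceil$ and $k=\lfloor s/(2(j_0+1)^2)\rfloor$. If $k=0$, then $s$ is bounded and we are done. Otherwise let
$$I_j=\big\langle V^j(|\hat h_1|^2+|\hat h_2|^2)\big\rangle,\qquad\text{so that }I_0\le2 .$$
For $j\le j_0$, the convolution power $\chi^{*j}$ does not wrap around $\Gamma$. It has $(j+1)^2$ nonzero entries and $\ell_1$ norm one.

Suppose $I_j>I_{j-1}/2$ for some $1\le j\le j_0$. Apply Lemma 3 to $h_1,h_2$, and test (6) on the $s$-sparse scene $(\chi^{*j}*x_1,\chi^{*j}*x_2,0,\dots,0)$. Taking expectations gives $I_j\le\kappa_s^2(I_j+I_{j-1})/k$, so $\kappa_s^2\ge k/3$.

If there is no such $j$, then $I_j\le2^{1-j}$ for all $j\le j_0$. Testing (6) on $(\chi^{*j_0},0,\dots,0)$ gives $(j_0+1)^{-2}\le6\kappa_s^2/s$.

In both cases $\kappa_s\ge c\sqrt s/\log s$, which completes the proof. ∎

### B. Two Estimates for Random Filters

Let $x=(x_i)$ be a family of at most $dB$ functions on $G$. For kernels $g=(g_i)$, write $\mathcal Gx=\sum_ig_i*x_i$. Define
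$$\|x\|_*=\max_\theta\Big(\sum_i|\hat x_i(\theta)|^2\Big)^{1/2}\le\|x\|_1,\qquad \mathcal K_r=\{x:\|x\|_2\le1,\ \|x\|_1\le\sqrt r\}.$$
For any multiplier $0\le\mu\le1$,
$$\Big\langle\mu\sum_i|\hat x_i|^2\Big\rangle\ge\|x\|_2^2-\langle1-\mu\rangle\|x\|_1^2. \tag{7}$$

**Lemma 4.** *Let $g=\Psi\sigma$, where $\|\Psi\|\le1$ and $\sigma$ has independent uniform signs. Let $\Pi$ be an orthogonal projection on $\mathbb R^G$, and suppose $\mathcal E(x):=\mathbb E\|\Pi\mathcal Gx\|_2^2\le U\|x\|_2^2$ for all $x$. Then*
$$\mathbb E\sup_{x\in\mathcal K_r}\big|\|\Pi\mathcal Gx\|_2^2-\mathcal E(x)\big|\le C\big(\sqrt{Ur}\,\ell^2+r\ell^4\big), \tag{8}$$
$$\mathbb E\sup_{x\in\mathcal K_r}\ \sup_{T\subset G,\,|T|\le r}\|1_T\mathcal Gx\|_2\le C\sqrt r\,\ell^2. \tag{9}$$

*Proof.* The entropy estimate follows [16]. Each $x\in\mathcal K_r$ is the mean of a random vector that is either zero or $\pm\sqrt r$ times a coordinate vector. Average $k$ independent copies. At a fixed frequency, the norm of the error has mean at most $\sqrt{r/k}$. The bounded differences inequality and a union bound over frequencies show that the expected $\|\cdot\|_*$ error is at most $C\sqrt{r\ell/k}$.

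There are at most $(2N+1)^k$ such averages, so $\log\mathcal N(t)\le Cr\ell^2/t^2$ for $t\le\sqrt r$. For $t\le\sqrt r/N$, use the volume bound $N\log(3\sqrt r/t)$ instead. The entropy integral of $(\mathcal K_r,\|\cdot\|_*)$ is thus at most $C\sqrt r\,\ell^2$.

By Parseval's identity, the map $V_x:\sigma\mapsto\mathcal Gx$ has operator norm at most $\|x\|_*$. Theorem 1 applied to $\{\Pi V_x\}$ proves (8).

For (9), consider the process $(x,v)\mapsto v^\top V_x\sigma$, where $v$ is an $r$-sparse unit vector. Parseval's identity also gives $\|V_x^\top v\|_2\le\|v\|_*\|x\|_2$. The increments are therefore subgaussian in the metric $\|x-x'\|_*+\|v-v'\|_*$. Since $v$ belongs to the one-channel version of $\mathcal K_r$, Dudley's inequality proves (9). ∎

### C. Proof of the Upper Bounds for $S$ and $D$

Let $f\in\mathcal C_s$, and let $x\in\mathcal K_{16s}$ be its family of polyphase components.

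*Point sampling.* Use the masks (3), and let $\Pi$ remove the frequencies in $Z_X$. By (1), $\Pi Af=a\Pi\mathcal Gx$. By (7),
$$\mathcal E(x)=U\sum_i\|\Pi x_i\|_2^2\ge U(1-64s/U)\ge U/2 .$$
Since $U\ge C_0s\ell^4$, some choice of signs makes the supremum in (8), with $r=16s$, at most $U/4$. Then $\|Af\|_2\ge a\sqrt U/2$ on $\mathcal C_s$, and
$$\bar\kappa_s\le Cd\sqrt U\le CK_S\ell^2 .$$

*Integration.* Use the masks (4), and let $\Pi$ remove $Z=\bigcup_\lambda Z_{X_\lambda}$. We have $|Z|/m\le C\ell^2/U$.

The operator $D$ is a sum of translated point samplings. By (1), the envelope contributes only convolutions with $F$, which $\Pi$ annihilates. By (2), it follows that $\Pi Af=a\Pi\mathcal Gx$, where $g$ consists of the random Haar sums. Counting the tiles gives
$$\mathcal E(x)=U\Big\langle1_{Z^c}\,\mu\sum_i|\hat x_i|^2\Big\rangle,\qquad\mu=\sum_{\lambda\in\Lambda}\frac{|\hat\psi_\lambda|^2}{|\lambda|}.$$

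For $\varphi_k=k^{-1/2}1_{[0,k)}$, the Haar identity is
$$\frac{|\hat\varphi_{k/2}|^2}{k/2}=\frac{|\hat\varphi_k|^2}k+\frac{|\hat\psi_k|^2}k .$$
Telescoping in each coordinate shows that $\mu\le1$. Next, $\langle\mu\rangle=\sum_{\lambda\in\Lambda}|\lambda|^{-1}$. Over all pairs of powers of two that are at least $2$, this sum equals one. Adding up the omitted terms gives
$$\langle1-\mu\rangle\le\frac2{M'}+\frac{\log_2(2L)}L .$$
By (7) and the assumption $m\ge Cs^2$,
$$\frac{\mathcal E(x)}U\ge1-16s\Big(\frac4M+\frac{C\ell}L+\frac{C\ell^2}U\Big)\ge\frac12 .$$
The Haar functions are orthonormal, so Lemma 4 applies. As before, some choice of signs gives $\|Af\|_2\ge a\sqrt U/2$ on $\mathcal C_s$. Hence
$$\bar\kappa_s\le CdH\sqrt U\le CK_D\ell^{7/2}.\qquad∎$$

### D. Proof of the Upper Bound for $R$

Use the masks (3), omitting the factor $a$ until the end. For $f\in\mathcal C_s$, write
$$z=\sum_th_t*f_t=z^0+\tilde z,$$
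where $z^0$ comes from the envelope and $\tilde z$ from the signs. We first fix masks that spread every such $z$ over many detector pixels. We then apply the small-ball method [17] to $\beta$.

*Step 1: Choice of masks.* Write $z_\rho(u)=z(qu+\rho)$ and $\|z\|_T^2=\sum_{u\in T}\sum_\rho z_\rho(u)^2$. Then $\tilde z_\rho=\mathcal Gx^\rho$, where $x^\rho_{t,e}(u)=f_t(qu+\rho-e)$ for $e\in E$. Each coordinate of $f$ appears in exactly $|E|$ of the $x^\rho$, and at most once in each. Therefore
$$\sum_\rho\|x^\rho\|_2^2=|E|,\qquad\sum_\rho\|x^\rho\|_1^2\le16s|E|\le r|E| .$$

Let $\Pi$ remove $Z_X$. Apply (8) with this projection and with the identity, and apply (9). Every nonzero $x$ belongs to $\mathcal K_r$ after division by $(\|x\|_2^2+\|x\|_1^2/r)^{1/2}$. Sum over $\rho$, and use (7), $U\ge C_0r\ell^4$ and Markov's inequality. With probability at least $3/4$, for all $f\in\mathcal C_s$ and $|T|\le r$,
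$$\|\tilde z\|_2^2\le2J,\qquad\|z\|_2^2\ge\sum_\rho\|\Pi\tilde z_\rho\|_2^2\ge J/2,\qquad\|\tilde z\|_T^2\le J/50. \tag{10}$$

If $X=G$, we also require that $\|Dv\|_2^2\le2J$ for every translate $v$ of the signed part of every mask. The entries of $Dv$ are $m$ independent sums of $|E|$ signs. By Bernstein's inequality, this requirement fails with probability at most $Ne^{-cm}$. Fix masks satisfying all these conditions.

*Step 2: Spreading.* Each $z^0_\rho$ has spectrum in $Z_X$, so $z^0_\rho(u)^2\le(4/U)\|z^0_\rho\|_2^2$. By (10), $\|z^0\|_2\le3\|z\|_2$. Thus, for $|T|\le r$,
$$\|z\|_T\le\big(6\sqrt{r/U}+\tfrac15\big)\|z\|_2\le\tfrac12\|z\|_2 .$$
Let $\zeta_1\ge\dots\ge\zeta_m$ be the sorted block norms $\|z\|_{\{u\}}$. Then
$$J/4\le\sum_{j>r}\zeta_j^2\le\sum_{k\in\{r,2r,4r,\dots\},\ k\le m}k\zeta_k^2 .$$
For some $k$ in this list, at least $k$ blocks therefore have norm at least
$$\tau_k=\sqrt{cJ/(k\ell)} .$$

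*Step 3: A bound in expectation.* Pair the detector pixels in a fixed way, omitting one if $m$ is odd. For the $j$th pair $(u,u')$, put $Y_j(f)=Rz(u)-Rz(u')$. These random linear functionals are independent. Each $Y_j(f)$ is its mean plus a sum of independent signs whose coefficients are $\pm z/2$ on the two blocks.

Suppose one of these blocks has norm at least $\tau$. The Paley–Zygmund inequality and the symmetry of the sign sum give $\mathbb P(|Y_j(f)|\ge\tau/4)\ge3/32$. Define
$$\phi_\tau(y)=\min\big((|y|-\tau/8)_+,\ \tau/8\big).$$
For the value of $k$ found in Step 2,
$$\mathbb E\sum_j\phi_{\tau_k}(Y_j(f))\ge ck\tau_k\ge c\sqrt{C_1sJ\ell}, \tag{11}$$
with constants $c$ independent of $C_0$ and $C_1$.

*Step 4: Uniformity.* If $f=e$ is a coordinate vector, then $z$ is a translate of a mask, and $\|z\|_2^2\le CJ$. We claim that $\sum_j(\mathbb EY_j(e))^2\le CJ$. Indeed, $\mathbb EY_j(e)=\frac12(Dz(u)-Dz(u'))$. If $|E|=1$, then $\|Dz\|_2=\|z\|_2$. If $X=G$, the envelope has constant block sums, which cancel, and Step 1 bounds the remainder.

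For independent uniform signs $\eta_j$, Khintchine's inequality now gives
$$\Big\|\sum_j\eta_jY_j(e)\Big\|_{L^\nu}\le C\sqrt{\nu J}\qquad(\nu\ge2).$$
Take $\nu=3\ell$. The function $\phi_\tau$ is 1-Lipschitz and vanishes at zero. Symmetrization and the contraction principle [18, Lemma 6.3 and Theorem 4.12] yield
$$\Big\|\sup_{f\in\mathcal C_s}\Big|\sum_j\big(\phi_\tau(Y_j(f))-\mathbb E\phi_\tau(Y_j(f))\big)\Big|\Big\|_{L^\nu}\le C\sqrt s\,\Big\|\max_e\Big|\sum_j\eta_jY_j(e)\Big|\Big\|_{L^\nu}\le C\sqrt{sJ\ell}.$$
By Markov's inequality and a union bound, with probability at least $1-N^{-2}$ the supremum is at most $C\sqrt{sJ\ell}$ for every $\tau_k$. For large $C_1$, this is less than half of (11).

Thus every $f\in\mathcal C_s$ has some $k$ for which at least $ck$ pairs satisfy $|Y_j(f)|\ge\tau_k/8$. It follows that
$$\|Rz\|_2^2\ge\tfrac12\sum_jY_j(f)^2\ge cJ/\ell .$$
Restoring $a=c/J$ gives $\bar\kappa_s\le C\sqrt{J\ell}\le CK_R\ell^{7/2}$. Together with Appendix A, the total failure probability is at most $2N^{-2}\le1/N$. ∎

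### E. Proof of Theorem 3

*Lower bounds.* A single point $f$ gives $\|Af\|_2\le\|b\|_1\|h_1\|_2\le C/\sqrt n$. This proves the bound in (a), and also in (b) when $s$ is bounded.

For large $s$ we use Knapp's wave packets [19]. Put $\alpha=cs^{1/3}$. On a smooth arc in $\Sigma$, choose at least $c\alpha$ points $\omega_j$ separated by $1/\alpha$, with unit normals $\mathbf n_j$ and tangents $\mathbf t_j$. Take a smooth $\varphi$ with $1_{[-1/2,1/2]^2}\le\varphi\le1_{[-1,1]^2}$, and define
$$v_j(x)=e^{i\omega_j\cdot x}\varphi\big(\alpha^{-2}x\cdot\mathbf n_j,\ \alpha^{-1}x\cdot\mathbf t_j\big).$$
These functions are $s$-sparse and satisfy $\|v_j\|_2^2\ge c\alpha^3$. They fit in $\Gamma$ because $s\le cm^{3/4}$.

The function $\hat b$ and its tangential derivative vanish at $\omega_j$, so $|\hat b(\omega_j+\xi)|\le C(|\xi\cdot\mathbf n_j|+|\xi|^2)$. Poisson summation gives
$$\hat v_j(\omega)=\alpha^3\sum_{\xi\in\omega-\omega_j+2\pi\mathbb Z^2}\hat\varphi(\alpha^2\xi\cdot\mathbf n_j,\ \alpha\,\xi\cdot\mathbf t_j).$$
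By the rapid decay of $\hat\varphi$,
$$|\hat b\hat v_j|(\omega)\le C\alpha\big(1+\alpha\operatorname{dist}(\omega,\omega_j)\big)^{-3}.$$
Hence $\sum_j|\hat b\hat v_j|^2\le C\alpha^2$ everywhere. Since $\|h_1\|_2^2\le1/n$, some $j$ has $\|b*h_1*v_j\|_2^2\le C\alpha/n$. Its real or imaginary part shows that $\kappa_s\ge c\alpha\sqrt n$.

*Upper bounds.* Put $\eta=c_1s^{-1/2}$ in (a) and $\eta=c_1s^{-2/3}$ in (b), with $c_1$ small. The hypotheses ensure that $\eta\ge2/\sqrt n$. Let $Z$ be the set of frequencies of $\Gamma$ within $\eta$ of $\Sigma$, and let $\Psi$ remove these frequencies from each frame.

For $t\ge\eta$, the fraction of grid frequencies within $t$ of $\Sigma$ is at most $Ct^2$ in (a) and $Ct$ in (b). We claim that
$$\|\Psi f\|_2^2\ge1/2\qquad(f\in\mathcal C_s). \tag{12}$$
In (a), the energy on $Z$ is at most $C\eta^2\|f\|_1^2\le Cc_1^2$, which proves the claim.

In (b) we use the Stein–Tomas theorem [19, Chapter IX]. For a compact smooth planar curve with nonvanishing curvature, it states that $\|\hat F\|_{L^2(\text{curve})}\le C\|F\|_{L^{6/5}(\mathbb R^2)}$. Apply it to narrow bumps placed at the integer points, and modulate. For finitely supported $v$ on $\mathbb Z^2$ and every $\xi$, this gives
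$$\int_\Sigma|\hat v(\omega+\xi)|^2\,d\mu_\Sigma(\omega)\le C\|v\|_{6/5}^2,$$
where $\mu_\Sigma$ is arc length.

Let $\Phi$ be the product Fejér kernel with $\lfloor1/\eta\rfloor$ terms in each direction and integral one. Then $C\eta\,(\mu_\Sigma*\Phi)\ge1$ on $Z$. Split each frame into at most nine pieces $v$, each supported in a square of side at most $\sqrt n/2$. The product $(\mu_\Sigma*\Phi)|\hat v|^2$ has degree less than $\sqrt n$ in each variable, so its grid average equals its average over $\mathbb T^2$. Summing over pieces and frames gives
$$\|f-\Psi f\|_2^2\le C\eta\|f\|_{6/5}^2\le C\eta\|f\|_1^{4/3}\|f\|_2^{2/3}\le Cc_1 .$$
This proves (12).

Define a real kernel $k$ by $\hat k=1/\hat b$ off $Z$ and $\hat k=0$ on $Z$. Summing over dyadic distances from $\Sigma$ gives $\|k\|_2^2\le C\ell$ in (a) and $\|k\|_2^2\le Cs^{2/3}$ in (b).

Let the $\sigma_t$ be independent arrays of uniform signs on $\Gamma$. By Hoeffding's inequality, with probability at least $3/4$,
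$$\max_t\|k*\sigma_t\|_\infty\le H:=C\sqrt\ell\,\|k\|_2 .$$
On this event the masks $h_t=(H+k*\sigma_t)/(2nH)$ are $n$-admissible. If $\Pi$ removes the mean on $G$, then
$$2nH\,\Pi Af=\Pi S\sum_t(\Psi\sigma_t)*f_t .$$

By (1), the right side has the form treated in Lemma 4. Without $\Pi$, its expected squared norm is $m\|\Psi f\|_2^2$. Removing one dimension reduces this by at most $\|V_x\|^2\le\|f\|_1^2$. Thus $\mathcal E\ge m/2-16s$ on $\mathcal C_s$.

By (8) with $U=m$ and Markov's inequality, some admissible choice of signs makes the squared norm at least $m/4$ throughout $\mathcal C_s$. Therefore
$$\bar\kappa_s\le4nH/\sqrt m\le C\sqrt{n\ell}\,\|k\|_2\le CK\ell.\qquad∎$$
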